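# Unbiased Learning of Functions with Random Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a regression function, classifier or density can be learned with exactly zero bias, if the learner may use a random, data-dependent number of samples. Known constructions for such targets need a rate of convergence, while the classical impossibility results need a fixed sample size or a finite variance. We give a necessary and sufficient condition, valid for any family of distributions. The unsquared error of each fixed hypothesis must admit consistent upper confidence bounds, after subtraction of a baseline common to all hypotheses.

We then obtain sharp results for supervised learning. No stopping rule gives an unbiased learner for all continuous regression functions, or for all continuous densities. With binary labels, bias at most $\delta$ is attainable for all distributions at once, and the least worst-case mean absolute error is then $1/(8\delta)+O(1)$. If the conditional label probabilities lie in a known set $S\supseteq\{0,1\}$, zero bias is attainable exactly when $\sum_{s\in S}s(1-s)<\infty$. We also give exact criteria for the Bayes classifier and for functionals such as the Bayes error.

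## 1 Introduction

Averaging independently trained predictors is a basic operation in machine learning. Ensembles use it to reduce variance, and one-shot distributed learning uses it to avoid communication. Averaging leaves bias untouched, so the bias of the base learner limits what any number of machines can achieve. For flexible models, bias is usually accepted as one side of a dilemma (Geman et al., 1992).

Consider i.i.d. pairs $(X,Y)\in\mathbb R^d\times\{0,1\}$ from an unknown distribution $P$ in a family $\mathcal P$, with regression function $\eta_P(x)=P(Y=1\mid X=x)$. We want a learner that reads finitely many pairs and returns a function $T$ with

$$\mathbb E_P\,T(x)=\eta_P(x)\qquad\text{for every }P\in\mathcal P\text{ and almost every }x.\tag{1}$$

Rosenblatt (1956) proved that the analogous goal for continuous densities is unattainable with a fixed sample size. Rychlik (1995) attained it with a random sample size, under local regularity conditions. These results leave open whether some stopping rule works without such conditions, and which families allow (1). To our knowledge, neither question has been answered.

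We answer both. Our learner uses *lazy validation*: it changes its hypothesis only when the validated improvement pays for the distance moved. Its hypotheses then follow a path of finite expected length, even when they converge arbitrarily slowly, and one randomly chosen increment of the path gives an unbiased estimate. Our lower bounds hide a martingale in fine oscillations of the regression function. They show that any learner's first moment must pay for the total variation of that martingale.

Section 2 defines unbiased learners and reviews their history. Section 3 gives the characterization and relates it to learning theory. Section 4 treats distribution-free regression. Section 5 derives explicit criteria for three kinds of target. Section 6 lists limitations. Pseudocode is in Appendix A and proofs are in Appendix B.

## 2 Unbiased learning

We first set up a model covering functions, densities and scalar quantities, and then describe earlier existence results.

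### 2.1 Learners with random sample sizes

Let $\mathcal P$ be any family of distributions on a measurable space $\mathcal Z$, and let $(\mathbb B,|\cdot|)$ be a separable Banach space. For measurable $v:\mathcal Z\to\mathbb B$, write

$$\|v\|_P=\mathbb E_{Z\sim P}|v(Z)|.$$

A *target* assigns to each $P$ a function $\theta_P$ with $\|\theta_P\|_P<\infty$. In regression, $\theta_P(x,y)=\eta_P(x)$. Constant functions represent scalar targets when $\mathbb B=\mathbb R$, and densities when $\mathbb B=L^1(\mathbb R^d)$.

Fix a countable *dictionary* $V=\{v_0=0,v_1,\dots\}$ of bounded measurable functions with $\inf_{v\in V}\|\theta_P-v\|_P=0$ for all $P$. For constant targets, any countable dense subset of $\mathbb B$ will do. For regression we use rational-valued *step functions*, meaning functions that are constant on each of finitely many dyadic cubes and on the complement of their union.

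A *learner* has an independent random seed and reads i.i.d. samples from $P$. It stops at a stopping time $N$, almost surely finite for each $P\in\mathcal P$. It returns a function $T$, with $T(z)$ jointly measurable in $z$, the seed and the samples read.

The learner is *pointwise unbiased* if, for each $P$ and $P$-almost every $z$, the variable $T(z)$ is integrable with mean $\theta_P(z)$. It is *unbiased* if also $\mathbb E_P\|T\|_P<\infty$. In the examples above, the strong law of large numbers makes unbiasedness equivalent to almost sure convergence of averages of independent runs to $\theta_P$ in $\|\cdot\|_P$.

We use the following standard device (McLeish, 2011; Rhee & Glynn, 2015), in the form that Beatson & Adams (2019) call a single-sample randomized telescope.

**Proposition 2.1. Debiasing a path of finite length.** *Let $u_0$ be a fixed bounded function, and let $u_n$ be computed from a seed and a fixed number $N_n$ of samples. Suppose that for every $P$,*

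$$L(P):=\sum_{n\ge1}\mathbb E_P\|u_n-u_{n-1}\|_P<\infty.$$

*Draw $K\ge0$ independently, with $\Pr(K=n)=\pi_n>0$, and return*

$$T=u_0+\frac{u_K-u_{K-1}}{\pi_K},\tag{2}$$

*with $T=u_0$ if $K=0$. Then $\mathbb E_P\|T-u_0\|_P=L(P)$, and $\mathbb E_Pu_n\to\mathbb E_PT$ in $\|\cdot\|_P$. The expected sample size can be made arbitrarily small by the choice of $\pi$.*

### 2.2 A short history of exact unbiasedness

With a fixed sample size, the expectation of a statistic is a polynomial in the distribution. This underlies the theory of Halmos (1946) and Bickel & Lehmann (1969). Liu & Brown (1993) rule out informative unbiased estimators in singular nonparametric problems by variance arguments.

Random sample sizes escape the polynomial restriction. The constructions of Rychlik (1995), McLeish (2011) and Rhee & Glynn (2015) start from approximations whose errors are summable in a suitable sense. We will not assume that such approximations exist.

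Existence theorems without a rate have mainly concerned scalar targets. They include results for Bernoulli trials (Bhandari & Bose, 1990), Bernoulli factories (Keane & O'Brien, 1994), and nonnegative estimators of functions of a mean (Jacob & Thiery, 2015). Koskela et al. (2025) connect Bernoulli factories to random truncation. Frongillo et al. (2022) and Aznag et al. (2026) use random sample sizes to estimate divergences and mutual informations on discrete spaces.

## 3 Characterizing unbiased learning

Holdout validation estimates the squared error of a regression hypothesis up to an additive constant, the noise variance, which is the same for all hypotheses. Unbiased learning turns out to be equivalent to a one-sided version of this property for the *unsquared* error.

### 3.1 Lazy validation

From now on, a *statistic* uses a seed and a fixed number of samples. Call $R:\mathcal P\to\mathbb R$ *certifiable* if there are statistics $U_1,U_2,\dots$ such that, for every $P$,

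$$\Pr\nolimits_P(U_m<R(P))\le\tfrac13\ \text{ for all }m,\qquad \Pr\nolimits_P(U_m<c)\to1\ \text{ for all }c>R(P).$$

No uniformity in $P$ is required of the limit. A *baseline* is a finite function $A(P)\ge\|\theta_P\|_P$ such that

$$R_v(P):=\|\theta_P-v\|_P-A(P)\tag{3}$$

is certifiable for every $v\in V$.

**Theorem 3.1. Unbiasedness, validation and finite movement.** *The following are equivalent.*

*(a) The target has an unbiased learner.*

*(b) The target has a baseline.*

*(c) There are $V$-valued statistics $u_0=0,u_1,\dots$ with $\mathbb E_P\|u_n-\theta_P\|_P\to0$ and $L(P)<\infty$ for every $P$.*

*Moreover, $P\mapsto\mathbb E_P\|T\|_P$ is a baseline for every unbiased learner $T$. Conversely, for every baseline $A$ and every $\varepsilon>0$, some unbiased learner satisfies*

$$\mathbb E_P\|T\|_P\le(1+\varepsilon)A(P)+\varepsilon\qquad\text{for all }P.$$

*Its output lies in the span of $V$, and its sample size is independent of the data.*

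The construction replaces $R_v$ by estimable upper bounds $R_v^n$ that decrease to it. For a constant $\kappa$ slightly below one, round $n$ uses fresh samples to approximate

$$u_n\in\arg\min_{v\in\{v_0,\dots,v_n\}}\big\{R_v^n(P)+\kappa\|v-u_{n-1}\|_P\big\}.\tag{4}$$

The penalty bounds the total movement, and $\kappa<1$ keeps the iteration from stalling short of the target. Equation (2) then removes the bias.

### 3.2 Related work in learning theory

Stone (1977) proved that regression functions can be learned consistently for all distributions. Devroye (1982) showed that convergence can be arbitrarily slow, even with noiseless labels. Our results place unbiased learnability strictly between consistency and learnability at a rate. Like Devroye's argument, our lower bounds hide structure at scales that a given sample cannot resolve.

Derumigny & Schmidt-Hieber (2023, 2024) prove trade-offs between bias and variance, and between bias and mean absolute deviation, for smooth classes at a fixed sample size. The trade-off in Section 4 is distribution-free and covers all stopping rules.

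One-sided confidence bounds for nonparametric functionals were studied by Donoho (1988). Theorem 3.1 has a scalar, deterministic ancestor in Sierpiński's (1921) description of absolutely convergent series of continuous functions by differences of semicontinuous functions. Our proof uses iteration (4), a statistical version of the argument for Ekeland's (1974) variational principle. The lower bound in Theorem 4.2 uses a discrete form of the relation between truncated and quadratic variation (Łochowski & Miłoś, 2013). The potential in Lemma B.5 follows Burkholder's (1981) method.

## 4 Bias in distribution-free regression

In this section and the next, labels are binary and learners return real functions of $x$. For $\eta:[0,1]\to[0,1]$, let $P_\eta$ have $X$ uniform on $[0,1]$ and regression function $\eta$. When $d>1$, place this interval on a coordinate axis.

Hölder regression functions on $[0,1]$ can be learned without bias, even if the exponent and constant are unknown. Indeed, histogram rules on $2^n$ samples have geometrically decreasing errors, so Proposition 2.1 applies. Continuity alone is insufficient.

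**Theorem 4.1. No stopping rule removes bias universally.** *Suppose a learner is pointwise unbiased under $P_\eta$ for every Lipschitz $\eta:[0,1]\to[\frac14,\frac34]$. Then there is a continuous $\eta:[0,1]\to[\frac14,\frac34]$ such that*

$$\mathbb E_{P_\eta}\big[|T(x)|;\,N<\infty\big]=\infty$$

*on a set of $x$ of measure at least $1/8$. Hence no learner is pointwise unbiased for all continuous regression functions. Likewise, no sequential density estimator is unbiased at almost every point for all continuous densities on $\mathbb R$.*

This extends Rosenblatt's theorem to all stopping rules, with no assumption on variance or expected sample size.

We next determine the price of making the bias small. Call a learner *$\delta$-biased* if, for every distribution $P$ on $\mathbb R^d\times\{0,1\}$, it satisfies $|\mathbb E_PT(x)-\eta_P(x)|\le\delta$ almost everywhere. Define

$$D(\delta)=\inf_{T\ \delta\text{-biased}}\ \sup_P\ \mathbb E_P\|T-\tfrac12\|_P.$$

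**Theorem 4.2. The sharp price of small bias.** *For $0<\delta<\frac12$,*

$$\frac1{8\delta}-\frac\delta2\ \le\ D(\delta)\ \le\ \frac1{8\delta}.$$

*Consequently the least worst-case error $\sup_P\mathbb E_P\|T-\eta_P\|_P$ of a $\delta$-biased learner is $1/(8\delta)+O(1)$. Every $\delta$-biased learner has unbounded worst-case integrated variance.*

The upper bound is iteration (4) with the ordinary squared loss as its score and $2\delta$ as its movement penalty.

## 5 Targets that can be learned without bias

Zero bias becomes possible if we restrict the label noise or ask for less than the whole regression function. We assume no smoothness and place no restriction on the law of $X$.

### 5.1 Regression functions and classifiers

For $\{0,1\}\subseteq S\subseteq[0,1]$, let $\mathcal P_S$ contain all distributions on $\mathbb R^d\times\{0,1\}$ whose regression function has a version with values in $S$.

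**Theorem 5.1. Regression functions.** *The regression function has an unbiased learner on $\mathcal P_S$ if and only if*

$$\sum_{s\in S}s(1-s)<\infty.$$

*The sum means the supremum over finite subsets of $S$.*

Every finite set of noise levels qualifies. So does $\{0\}\cup\{1/k^2:k\ge1\}$, whereas $\{0\}\cup\{1/k:k\ge1\}$ does not. All these families contain the noiseless distributions, so none of them has a rate of convergence.

**Theorem 5.2. Bayes classifiers.** *Let $a=\sup(S\cap[0,\frac12])$ and $b=\inf(S\cap(\frac12,1])$. The classifier $\mathbf 1\{\eta_P>\frac12\}$ has an unbiased real-valued learner on $\mathcal P_S$ if and only if $a<b$.*

Thus a known Massart margin suffices for the classifier, although by Theorem 5.1 it does not in general suffice for the regression function.

### 5.2 Functionals of the regression function

For continuous $\phi:[0,1]\to\mathbb R$, consider $\theta_P=\mathbb E_P\,\phi(\eta_P(X))$. By Stone's theorem, every such quantity has a universally consistent estimator.

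**Theorem 5.3. Differences of Bayes risks.** *The functional $\mathbb E_P\,\phi(\eta_P(X))$ has an estimator that is unbiased for all distributions if and only if $\phi$ is a difference of two continuous concave functions on $[0,1]$.*

For example, with $\alpha>0$, the margin moment $\mathbb E|\eta_P(X)-\frac12|^\alpha$ has such an estimator exactly when $\alpha\ge1$. For $\alpha<1$ the integrand is not locally Lipschitz at $\frac12$. The Bayes error, $\frac12-\mathbb E|\eta_P(X)-\frac12|$, is the boundary case.

## 6 Limitations and future work

**Higher moments.** Theorem 3.1 controls only the first moment. Theorem 4.2 shows that a uniform variance bound is unavailable in distribution-free regression, but smaller families may allow more.

**Computation.** Our learners have small expected sample size because expensive rounds are selected rarely. We do not claim that they are practical.

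**Other label spaces.** Theorem 3.1 is general, while the criteria of Section 5 are for binary labels. A multiclass analogue of Theorem 5.1 would have to account for the geometry of subsets of the simplex.

## 7 Conclusion

A function can be learned without bias exactly when its error can be validated from above, up to a common baseline. This is also equivalent to learning it along a path of finite expected length. The condition fails for continuous regression functions, and in distribution-free regression a bias of $\delta$ costs mean absolute error $1/(8\delta)+O(1)$. For restricted noise levels, Bayes classifiers and regression functionals, the condition reduces to explicit criteria.

## A Algorithm pseudocode

```
Algorithm 1  Debiased lazy validation
Input: dictionary v_0, v_1, ...; scores R_v^n; penalty κ; probabilities π
Draw K ~ π and set u_0 ← v_0
if K = 0: return u_0
for n = 1 to K:
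    From fresh samples, estimate R_v^n and ‖v − w‖_P
        for all v, w in {v_0, ..., v_n}
    u_n ← first minimizer over {v_0, ..., v_n} of the estimate of
        R_v^n + κ ‖v − u_{n−1}‖_P
return u_0 + (u_K − u_{K−1}) / π_K
```

The scores and accuracies are specified in the proofs of Theorems 3.1 and 4.2.

## B Proofs

### B.1 Proofs for section 2

#### B.1.1 Proposition 2.1

Conditioning on $K$ and using Tonelli's theorem gives $\mathbb E_P\|T-u_0\|_P=L(P)$. By Fubini's theorem,

$$\mathbb E_PT=u_0+\sum_{n\ge1}\mathbb E_P(u_n-u_{n-1}),$$

with absolute convergence in $\|\cdot\|_P$. The partial sums are $\mathbb E_Pu_n$. For $0<\gamma<1$, taking $\pi_n=\gamma2^{-n}/(1+N_n)$ for $n\ge1$ gives $\mathbb EN\le\gamma$. ∎

### B.2 Proofs for section 3

#### B.2.1 Two lemmas on certification

**Lemma B.1.** *If $R(P)=\inf_j\mathbb E_PW_j$ is finite, for countably many bounded statistics $W_j$, then $R$ is certifiable. So is the maximum of two functions of this form.*

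*Proof.* For $j\le m$, let $\widehat W_j$ be an average of independent copies of $W_j$. Use enough copies that, for every $P$, all $m$ averages are within $1/m$ of their means with probability at least $1-1/(6m)$. On this event, $U_m=\min_{j\le m}\widehat W_j+1/m$ satisfies

$$R(P)\le U_m\le\min_{j\le m}\mathbb E_PW_j+2/m.$$

This proves the first claim. For the second, take the maximum of the two bounds. ∎

**Lemma B.2.** *Let $R$ be certifiable and bounded above by a constant $b$. There are bounded functions $b=R^0\ge R^1\ge\cdots$ converging pointwise to $R$, such that for all $n$ and $\gamma>0$ some statistic $\widehat R$ has $\sup_P\mathbb E_P|\widehat R-R^n(P)|\le\gamma$.*

*Proof.* Let $\psi(t)=\min\{1,\max\{0,3t-1\}\}$. For $m\ge1$ and rational $c<b$, put

$$r_{m,c}(P)=b-(b-c)\,\psi\big(\Pr\nolimits_P(U_m<c)\big).$$

If $R(P)\ge c$, the probability is at most $1/3$, so $r_{m,c}(P)=b$. If $R(P)<c$, then $r_{m,c}(P)\ge c$, with equality for large $m$. Hence $R=\inf_{m,c}r_{m,c}$.

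Enumerate these functions and let $R^n$ be the minimum of the first $n$. It is a Lipschitz function of finitely many probabilities, and empirical frequencies estimate these uniformly in $P$. ∎

#### B.2.2 Theorem 3.1

*(a) implies (b).* Put $A(P)=\mathbb E_P\|T\|_P$, which is at least $\|\theta_P\|_P$. Fix $v\in V$ and let $b_v=\sup_z|v(z)|$. Take independent runs $T_1,\dots,T_m$ with average $\bar T_m$, and a fresh sample $Z$. By the triangle inequality,

$$W_m:=|\bar T_m(Z)-v(Z)|-\frac1m\sum_{i=1}^m|T_i(Z)|\ \le\ b_v.$$

Jensen's inequality gives $\mathbb E_PW_m\ge R_v(P)$. For almost every $z$, the law of large numbers in $\mathbb B$ gives $\mathbb E_P|\bar T_m(z)-\theta_P(z)|\to0$. This quantity is dominated by $2\mathbb E_P|T(z)|$, so $\mathbb E_PW_m\to R_v(P)$.

Let $W_{m,j}=\max\{W_m,-j\}$ if each of the $m$ runs stops within $j$ samples, and $W_{m,j}=b_v$ otherwise. This is a bounded statistic of $mj+1$ samples, and it decreases almost surely to $W_m$ as $j\to\infty$. Therefore $R_v(P)=\inf_{m,j}\mathbb E_PW_{m,j}$, and Lemma B.1 applies.

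*(b) implies (c).* Since $A\ge\|\theta_P\|_P$, we have $R_v\le b_v$. Lemma B.2 supplies $R_v^n\downarrow R_v$, with $R^0_{v_0}=0$.

Run Algorithm 1 with $\kappa=1/(1+\varepsilon)$, and consider the full sequence $(u_n)$ that its loop defines. Let $e_n$ be twice the largest error in the estimated objective in round $n$. Only finitely many quantities are estimated, so a fixed sample size ensures $\mathbb E_Pe_n\le\kappa\varepsilon2^{-n}$ for all $P$.

Fix $P$ and drop it from the notation. Set $\Gamma_n=A+R^n_{u_n}$. Then $\Gamma_0=A$ and $\Gamma_n\ge\|\theta-u_n\|$. For every $v\in\{v_0,\dots,v_n\}$, the choice of $u_n$ gives

$$\Gamma_n+\kappa\|u_n-u_{n-1}\|\le A+R_v^n+\kappa\|v-u_{n-1}\|+e_n.\tag{5}$$

For $v=u_{n-1}$, the right side is at most $\Gamma_{n-1}+e_n$. Summing and taking expectations yields

$$L(P)\le(1+\varepsilon)A+\varepsilon,\qquad \gamma:=\limsup_n\mathbb E\,\Gamma_n\le A+\varepsilon.$$

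Now fix any $v\in V$ in (5) and use $\|v-u_{n-1}\|\le\|v-\theta\|+\Gamma_{n-1}$. Since $A+R_v^n\to\|\theta-v\|$,

$$\gamma\le(1+\kappa)\|\theta-v\|+\kappa\gamma.$$

The infimum over $v$ gives $\gamma\le\kappa\gamma$. Thus $\gamma=0$ and $\mathbb E\|u_n-\theta\|\to0$.

*(c) implies (a).* Apply Proposition 2.1. It gives $\mathbb E_PT=\theta_P$ and $\mathbb E_P\|T\|_P=L(P)$, which also proves the quantitative claim. ∎

### B.3 Proofs for section 4

#### B.3.1 Accumulating hidden changes

Give the set of measurable functions $\eta:[0,1]\to[0,1]$ the weak topology of $L^2[0,1]$, which is metrizable on this set. Write $\mathbb E_\eta$ for expectation under $P_\eta$. The next lemma is a gliding-hump argument.

**Lemma B.3.** *Let $\mathcal E$ be a set of such functions, and let $B,\varepsilon>0$. Suppose that for each $\eta\in\mathcal E$ a learner stops almost surely, and that $m_\eta(x)=\mathbb E_\eta T(x)$ exists and lies in $[-B,B]$ for almost every $x$.*

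*Let $\eta_0,\eta_1,\dots\in\mathcal E$ be chosen successively. After $\eta_k$ is chosen, one can specify a weak neighbourhood $O_k$ of $\eta_k$, from which $\eta_{k+1}$ must be taken, so that the following holds. If $\eta_k\to\eta$ almost everywhere, then for almost every $x$,*

$$|m_{\eta_0}(x)|+\sum_{k\ge0}|m_{\eta_{k+1}}(x)-m_{\eta_k}(x)|\le\mathbb E_\eta\big[|T(x)|;N<\infty\big]+e(x),\tag{6}$$

*where $e\ge0$ and $\int e\le\varepsilon$.*

*Proof.* For any $\zeta:[0,1]\to[0,1]$, define

$$t_n(\zeta)(x)=\mathbb E_\zeta\big[T(x);\ N\le n,\ |T(x)|\le n\big].$$

For fixed $x$, this is a sum over $y\in\{0,1\}^n$ of integrals of bounded functions against

$$\prod_{i=1}^n\zeta(x_i)^{y_i}(1-\zeta(x_i))^{1-y_i}.$$

If $\zeta_j\to\zeta$ weakly, these products converge weakly in $L^2([0,1]^n)$, because they are bounded and converge against product test functions. Thus $t_n(\zeta_j)\to t_n(\zeta)$ pointwise and boundedly. So $t_n$ is continuous from the weak topology to $L^1$.

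Let $s_n$ be $t_n$ clipped to $[-B,B]$. It has the same continuity. For $\zeta\in\mathcal E$, dominated convergence gives $s_n(\zeta)\to m_\zeta$ almost everywhere, and hence in $L^1$.

The events defining $t_n$ increase with $n$, and clipping is 1-Lipschitz. Therefore, for every $\zeta$ and all $n_0<n_1<\cdots$, we have at each $x$

$$|s_{n_0}(\zeta)|+\sum_k|s_{n_{k+1}}(\zeta)-s_{n_k}(\zeta)|\le\mathbb E_\zeta\big[|T(x)|;N<\infty\big].\tag{7}$$

Given $\eta_k$, choose $n_k>n_{k-1}$ with $\|s_{n_k}(\eta_k)-m_{\eta_k}\|_1<\varepsilon2^{-k-2}$, and set

$$O_k=\big\{\zeta:\ \|s_{n_i}(\zeta)-m_{\eta_i}\|_1<\varepsilon2^{-i-2}\text{ for all }i\le k\big\}.$$

This set is open, and it contains $\eta_k$ by induction. The limit $\eta$ is also a weak limit, so it satisfies all these inequalities with $\le$. Apply (7) to $\eta$, and take $e=2\sum_k|s_{n_k}(\eta)-m_{\eta_k}|$. ∎

We call a step *admissible* if $\eta_{k+1}\in O_k$.

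#### B.3.2 Theorem 4.1

Let $\mathcal E$ be the Lipschitz functions with values in $[\frac14,\frac34]$, so that $m_\eta=\eta$ on $\mathcal E$. Start from $\eta_0=\frac12$ and proceed in blocks $r=1,2,\dots$.

In block $r$, let $\beta$ be the current function, and put $w=2^{-r-2}$, $\ell=16/w$ and $h=1/(2\ell)$. The block has $\ell^2$ steps and visits the functions $\beta+wy_i$, where

$$y_0=0,\qquad y_{i+1}(x)=y_i(x)+h\,(1-|y_i(x)|)\cos(j_ix).$$

Each $y_i$ is Lipschitz and satisfies $|y_i|\le1$. The widths $w$ sum to $\frac14$. Hence all visited functions lie in $\mathcal E$, and they converge uniformly to a continuous $\eta$.

We now choose the frequencies. As $j_i\to\infty$, the increment tends weakly to zero, and

$$\int y_{i+1}^2\to\int y_i^2+\frac{h^2}2\int(1-|y_i|)^2,\qquad \int|y_{i+1}-y_i|\to\frac{2h}\pi\int(1-|y_i|).$$

Take $j_i$ so large that the step is admissible and

$$\int y_{i+1}^2\le\int y_i^2+h^2,\qquad \int|y_{i+1}-y_i|\ge h/4.$$

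The last requirement can be met because inductively $\int y_i^2\le\ell^2h^2=\frac14$, and so $\int(1-|y_i|)\ge\frac12$.

The variation within the block, $w\sum_i|y_{i+1}-y_i|$, is at most $w\ell^2h=8$ everywhere and has integral at least $2$. It is therefore at least $1$ on a set of measure at least $1/8$. The points lying in infinitely many of these sets also form a set of measure at least $1/8$. There the left side of (6) is infinite, while $e$ is finite almost everywhere. This proves the claim for regression.

For densities, let $\Psi(t)=3t^2-2t^3$ on $[0,1]$. Under $P_\eta$, the variable $\Psi^{-1}(X)+Y$ has density $\Psi'(t)(1-\eta(\Psi(t)))$ at $t$ and $\Psi'(t)\eta(\Psi(t))$ at $1+t$, for $t\in[0,1]$. This density is continuous on $\mathbb R$ when $\eta$ is continuous. An estimator $\hat p$ that is unbiased almost everywhere would give the pointwise unbiased regression learner $T(\Psi(t))=\hat p(1+t)/\Psi'(t)$, a contradiction. ∎

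#### B.3.3 Theorem 4.2

*Upper bound.* Run Algorithm 1 on the rational step functions with values in $[0,1]$, now starting from $v_0=\frac12$. Use the score $\mathbb E(v(X)-Y)^2$ and the penalty $2\delta$. The score differs from $Q(v)=\mathbb E(v(X)-\eta_P(X))^2$ by a constant. As in (5), for $v\in\{v_0,\dots,v_n\}$,

$$Q(u_n)+2\delta\|u_n-u_{n-1}\|_P\le Q(v)+2\delta\|v-u_{n-1}\|_P+e_n,\tag{8}$$

where the sample sizes are chosen so that $\sum_n\mathbb E_Pe_n\le2\delta\varepsilon$ for all $P$.

Taking $v=u_{n-1}$ and using $Q(\frac12)\le\frac14$ gives $L(P)\le1/(8\delta)+\varepsilon$. Hence $u_n$ converges in $\|\cdot\|_P$, almost surely and in mean, to a $[0,1]$-valued function $u_\infty$. Also $e_n\to0$ almost surely. Passing to the limit in (8), almost surely

$$Q(u_\infty)\le Q(v)+2\delta\|v-u_\infty\|_P$$

for all dictionary elements $v$. By density, this holds for all measurable $[0,1]$-valued $v$.

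Let $v$ be the pointwise projection of $u_\infty$ onto $[\eta_P-\delta,\eta_P+\delta]$, and put $t=|v-u_\infty|$. Then $Q(u_\infty)-Q(v)=\int(2\delta t+t^2)\,dP$, so the inequality forces $t=0$ almost everywhere. Thus $|u_\infty-\eta_P|\le\delta$.

By Proposition 2.1, the output has mean $\mathbb E_Pu_\infty$ and satisfies $\mathbb E_P\|T-\frac12\|_P\le1/(8\delta)+\varepsilon$. Let $\varepsilon\to0$.

*Lower bound.* Let $T$ be $\delta$-biased, and apply Lemma B.3 to $T-\frac12$. Fix $h=1/(2\ell)$ for an integer $\ell\ge1$. Set

$$\eta_0=\tfrac12,\qquad \eta_{k+1}=\eta_k+h\,\sigma_k\,\mathbf 1\{0<\eta_k<1\},$$

where the $\sigma_k$ are Rademacher functions of increasing orders, high enough to make each step admissible. Under Lebesgue measure, $(\eta_k)$ is a simple random walk absorbed at $0$ and $1$. It converges almost everywhere to some $\eta$, and $\sum_k\int(\eta_{k+1}-\eta_k)^2=\frac14$.

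Put $\mu_k(x)=\mathbb E_{\eta_k}T(x)$ and $\mu_{-1}=p_{-1}=\frac12$. Let $p_k$ be the pointwise projection of $p_{k-1}$ onto $[\eta_k-\delta,\eta_k+\delta]$. This interval contains $\mu_k$, so $|\mu_k-p_{k-1}|=|\mu_k-p_k|+|p_k-p_{k-1}|$. It follows that

$$|\mu_k-\mu_{k-1}|\ge|p_k-p_{k-1}|+|\mu_k-p_k|-|\mu_{k-1}-p_{k-1}|.$$

Write $d_k=|p_{k+1}-p_k|$. Summing and integrating (6) gives

$$\mathbb E_\eta\|T-\tfrac12\|_1+\varepsilon\ge\sum_{k\ge0}\int d_k.\tag{9}$$

Let $z_k=\eta_k-p_k$. Then $z_0=0$, $|z_k|\le\delta$ and $d_k\le h$. The definition of the projection gives

$$(z_k+\eta_{k+1}-\eta_k)^2=z_{k+1}^2+d_k(2\delta+d_k).$$

On integration the cross term on the left vanishes, since $\sigma_k$ is independent of the earlier signs. Summing over $k$ yields

$$\tfrac14\le\delta^2+(2\delta+h)\sum_{k\ge0}\int d_k.$$

Combine this with (9) and let $h,\varepsilon\to0$. We obtain $D(\delta)\ge(\frac14-\delta^2)/(2\delta)$.

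*Variance.* The mean of a $\delta$-biased learner is bounded. So bounded integrated variance would give $\mathbb E_\zeta\int T^2\le M$ for all $\zeta$. Use $m_\zeta$ and $t_n$ from Lemma B.3, now for $T$ itself.

Let $\rho_n(\zeta)$ be the probability, over the run and a uniform $x$, that $N>n$ or $|T(x)|>n$. It is weakly continuous by the argument used for $t_n$, and $\rho_n(\frac12)\to0$. By Cauchy–Schwarz, $\|m_\zeta-t_n(\zeta)\|_1\le\sqrt{M\rho_n(\zeta)}$.

The functions $\zeta_k=(1+\sigma_k)/2$ tend weakly to $\frac12$. Hence $\limsup_k\|m_{\zeta_k}-m_{1/2}\|_1\le2\sqrt{M\rho_n(1/2)}$ for every $n$, and so $m_{\zeta_k}\to m_{1/2}$ in $L^1$. This gives $\int m_{\zeta_k}\sigma_k\to0$, whereas $\int\zeta_k\sigma_k=\frac12$. Therefore $\delta\ge\frac12$, a contradiction. ∎

### B.4 Proofs for section 5

#### B.4.1 A sufficient condition and a necessary condition

**Lemma B.4.** *Let $v$ be a step function. For each of its values $c$, let $F_c$ be continuous and concave on $[0,1]$. Then $P\mapsto\mathbb E_PF_{v(X)}(\eta_P(X))$ is a countable infimum of expectations of bounded statistics, and hence is certifiable.*

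*Proof.* Write $F_c=\inf_{i\in\mathbb N}\ell_{c,i}$ with each $\ell_{c,i}$ affine. For each of the countably many step functions $\iota:\mathbb R^d\to\mathbb N$,

$$\mathbb E_P\,\ell_{v(X),\iota(X)}(Y)=\mathbb E_P\,\ell_{v(X),\iota(X)}(\eta_P(X))\ge\mathbb E_PF_{v(X)}(\eta_P(X)).$$

By Dini's theorem, $\min_{i\le m}\ell_{c,i}\to F_c$ uniformly. For fixed $P$ and $m$, the minimizing index is a finite-valued measurable function of $x$. Step functions with values in $\{1,\dots,m\}$ approximate it in probability. Thus the infimum over $\iota$ equals the right side. ∎

For the converse directions, let $\phi$ be bounded and Borel. We consider the *local* target $\phi\circ\eta_P$ and the *averaged* target $\mathbb E_P\phi(\eta_P(X))$.

A *split* is an identity $y=\lambda y'+(1-\lambda)y''$ with $y,y',y''\in S$ and $0<\lambda<1$. Its *cost* is

$$\begin{cases}\lambda|\phi(y')-\phi(y)|+(1-\lambda)|\phi(y'')-\phi(y)|&\text{for the local target,}\\[2pt] |\lambda\phi(y')+(1-\lambda)\phi(y'')-\phi(y)|&\text{for the averaged target.}\end{cases}$$

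**Lemma B.5.** *If the target has an unbiased learner on $\mathcal P_S$, there is a bounded $H:S\to[0,\infty)$ such that every split satisfies*

$$H(y)\ge\mathrm{cost}+\lambda H(y')+(1-\lambda)H(y'').\tag{10}$$

*Proof.* Consider finite binary trees labelled by $S$, with a split at each internal node. Weight each node by the product of the branch probabilities leading to it. The cost of a tree is the weighted sum of the costs of its splits.

Let $H(y)$ be the supremum of the costs of trees with root label $y$. Joining two trees below a split proves (10). It remains to show that $H$ is bounded.

Suppose not. For each $j\ge1$, choose a tree of cost at least $2^j$, with root label $y_j$. Partition $[0,1]$, up to a null set, into intervals $I_j$ of length $2^{-j}$. Let $\eta_0=y_j$ on $I_j$, and assign $I_j$ to the root of tree $j$.

Process the internal nodes one at a time, tree after tree and parents before children. A node labelled $y$ owns a finite union of intervals, on which the current function equals $y$. Cut this set into short intervals. Assign the value $y'$ to the first $\lambda$-fraction of each and $y''$ to the rest, and give these two parts to the node's children.

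As the mesh tends to zero, the new function tends weakly to the old one. So each step can be made admissible in Lemma B.3, with $\mathcal E$ the $S$-valued functions.

A step changes the target, in $L^1[0,1]$, by exactly the measure of the node's set times the cost of its split. Each tree therefore contributes at least $1$ in total. Each point changes value finitely often, so the limit $\eta$ is $S$-valued. Integrating (6) gives $\mathbb E_\eta\|T\|_1=\infty$, a contradiction. ∎

We also use the function $G(y,s)=\min\{y,s\}-ys$. It is concave in $y$, its slope drops by one at $y=s$, and

$$0\le G(y,s)\le s(1-s),\qquad |y-s|=y+s-2ys-2G(y,s).\tag{11}$$

Take points $0=s_0<\dots<s_m=1$ in $S$. Let $\bar H$ interpolate $H$ linearly between them, and let $D_i$ be the drop in its slope at $s_i$. Then

$$\bar H(y)=(1-y)H(0)+yH(1)+\sum_{i=1}^{m-1}D_i\,G(y,s_i).\tag{12}$$

Write $h_-=s_i-s_{i-1}$ and $h_+=s_{i+1}-s_i$. For the split of $s_i$ into its two neighbours, (10) reads

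$$D_i\,\frac{h_-h_+}{h_-+h_+}\ge\mathrm{cost}.\tag{13}$$

#### B.4.2 Theorem 5.1

Suppose $\Sigma=\sum_{s\in S}s(1-s)<\infty$. Then $S$ is countable, and the $S$-valued step functions form a dictionary. Define

$$g(y)=1+2\Sigma-2\sum_{s\in S}G(y,s),\qquad A(P)=\mathbb E_P\,g(\eta_P(X)).$$

The series converges uniformly, and $1\le g\le1+2\Sigma$. By (11), for $c\in S$ the function $F_c(y)=|y-c|-g(y)$ is an affine function plus $2\sum_{s\ne c}G(y,s)$. It is therefore continuous and concave. Since $R_v(P)=\mathbb E_PF_{v(X)}(\eta_P(X))$, Lemma B.4 shows that $A$ is a baseline. Theorem 3.1 gives the learner.

Conversely, apply Lemma B.5 to the local target with $\phi(y)=y$. The cost in (13) is $2h_-h_+/(h_-+h_+)$, so every $D_i\ge2$. By (12),

$$\sup H\ge\bar H(\tfrac12)\ge2\sum_iG(\tfrac12,s_i)=\sum_i\min\{s_i,1-s_i\}\ge\sum_is_i(1-s_i).$$

This holds for every finite subset of $S$. ∎

#### B.4.3 Theorem 5.2

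Suppose $a<b$. On $S$, the indicator $\mathbf 1\{y>\frac12\}$ agrees with

$$f(y)=\frac{(y-a)_+-(y-b)_+}{b-a}.$$

Use the $\{0,1\}$-valued step functions as the dictionary, and put

$$g(y)=1+\frac{(y-a)_++(y-b)_+}{b-a}.$$

Both $F_0=f-g$ and $F_1=1-f-g$ are continuous and concave. By Lemma B.4, $\mathbb E_Pg(\eta_P(X))$ is a baseline, and Theorem 3.1 applies.

Otherwise $a=b=\frac12$. Choose $a',b'\in S$ with $0<a'\le\frac12<b'<1$, both arbitrarily close to $\frac12$. If an unbiased learner existed, we could apply (12) and (13) to the points $0,a',b',1$.

The split at $a'$ has cost $a'/b'$, so the slope drops there by at least $1/(b'-a')$. The drop at $b'$ is nonnegative. Hence

$$H(a')\ge\frac{a'(1-a')}{b'-a'},$$

which contradicts the boundedness of $H$. ∎

#### B.4.4 Theorem 5.3

Suppose $\phi=F_1-F_2$ with $F_1,F_2$ continuous and concave. Put $r_i(P)=\mathbb E_PF_i(\eta_P(X))$. Use the rational constants as the dictionary, and let $A=C-r_1-r_2$, with $C$ large enough that $A\ge|r_1-r_2|$. For each rational $c$,

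$$|r_1-r_2-c|-A=\max\{2r_1-c,\ 2r_2+c\}-C.$$

This is certifiable by Lemmas B.4 and B.1. Theorem 3.1 gives an unbiased estimator.

Conversely, apply Lemma B.5 to the averaged target with $S=[0,1]$. By (10), both $H+\phi$ and $H-\phi$ are bounded and concave. Each is continuous on $(0,1)$ and has finite limits at the endpoints.

Replace the endpoint values by these limits to obtain continuous concave functions $H_+$ and $H_-$. Then $\phi=\frac12H_+-\frac12H_-$ on $(0,1)$, and by continuity on all of $[0,1]$. ∎
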